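# Convergence of End-to-End Collaborative Deep Learning without Ideal Weights or Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collaborative algorithm of Li and Cheah trains a deep network as a chain of two-layer sub-systems, all updated at once. Its existing analysis assumes ideal weights in every epoch, omits higher-order terms and gives no rate. We prove convergence for classification without ideal weights and without over-parameterization, at any depth. If pretraining drives the errors to zero, then so does fine-tuning started after finitely many pretraining epochs, with gains of any size. Each sub-system error decays as $1/k$ up to logarithmic factors, and the collaborative error has exact order $1/k$. The update laws are unchanged for binary classification. For several outputs, each hidden neuron is connected to one pseudo output. For regression, we show that small errors and nearby ideal weights do not imply convergence, and we give a rank condition that does.

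**Keywords:** collaborative learning, local learning, saturating activations, convergence rate

## I. Introduction

A learning rule inside a control or decision system needs a convergence guarantee that applies to networks of practical size. Many guarantees for backpropagation require widths that grow polynomially with the number of samples [2], [3]. In classification, this requirement can be replaced by a small initial loss. This was done in [4] for homogeneous networks, in [5] for smoothed ReLU networks, and in [6], [7] for nearly homogeneous networks with large step sizes. In [8], large-step stochastic updates were analyzed for two-layer networks with leaky activations. All these results concern descent on a single loss with fixed inputs.

Layer-wise methods give each layer its own loss. In [9], the layers are trained one after another, so each sees fixed inputs. When they are trained concurrently, the inputs of every layer but the first drift, and the updates are no longer gradient steps on a common loss. In [10], gradient norms were bounded in this setting, assuming that the input distributions approach a limit at a summable rate. That result does not give zero error.

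Li and Cheah [1] proposed a concurrent scheme with smooth activations and a collaborative output layer. Their theorem asserts that, after pretraining and under a gain condition, all errors tend to zero. The argument assumes that each sub-system has exact ideal weights in every epoch, although its inputs are being learned. It also discards Taylor remainders. Moreover, finite ideal weights cannot exist when class labels lie at the ends of the range of the output activation.

In this paper, we prove convergence in that classification setting from a condition on the initial state alone. To our knowledge, this is the first zero-error guarantee for concurrent local training of deep saturating networks that needs neither over-parameterization nor an assumption on the drift of the features. The exponent of $k$ in our rates is optimal. The hidden weights need not stay near their initial values, and can be unbounded.

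The main observation is that a sub-system which classifies correctly passes linearly separable features to the next one. Separability bounds the effect of their drift by the gradient that the next sub-system uses for learning. In control terms, the drift is a matched disturbance. Saturation then bounds the hidden weights by roughly the square root of the distance travelled, which closes the estimate.

We use several known tools. The alignment of gradient and weights, and the associated margin estimate, come from [4], [5]. Testing a gradient against a separating vector goes back to the perceptron [11], and was applied to hidden layers in [12], [13].

## II. End-to-End Collaborative Learning without Ideal Weights

The training set is $(x^s,y^s)$, $s=1,\dots,N$, with $y^s\in\mathbb R^p$. Epoch $t=0,1,\dots$ consists of the steps $Nt\le k<N(t+1)$. It presents each sample once, in an arbitrary order, and $s(k)$ is the sample used at step $k$. With $x_1=x$, the network of [1] is

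$$x_{j+1}=\sigma(W_jx_j),\qquad \hat y_j=\phi(A_jx_{j+1})\quad(1\le j<n),\qquad \hat y_n=\phi(W_n\phi_{\rm sub}),\tag{1}$$

where $\phi_{\rm sub}$ stacks $\hat y_1,\dots,\hat y_{n-1}$. The pseudo output matrix $A_j$ is written $\hat W_j^{\triangleright}$ in [1]. Let $e_j=y-\hat y_j$ and $S_j=\operatorname{diag}\sigma'(W_jx_j)$. With the scalar rates absorbed into the gains $L_j$, the simultaneous update laws are

$$W_j\leftarrow W_j+S_jA_j^{T}L_je_jx_j^T,\tag{2}$$

$$A_j\leftarrow A_j+M_j\circ(L_je_jx_{j+1}^T),\tag{3}$$

$$W_n\leftarrow W_n+L_ne_n\phi_{\rm sub}^T.\tag{4}$$

Here $\circ$ is the entrywise product. In [1], every entry of $M_j$ is $1$. We make the following assumptions.

- **A1.** The targets lie in $\{-1,1\}^p$ and $\phi=\tanh$. Each $M_j$ is a zero-one matrix with exactly one $1$ per column and at least one per row, and $A_j(0)=M_j\circ A_j(0)$.
- **A2.** The activation $\sigma$ is $C^2$, both $\sigma$ and $\sigma''$ are bounded, and $0\le\sigma'(z)\le C_\sigma\mathrm e^{-|z|/C_\sigma}$ for some $C_\sigma$.
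- **A3.** Each $L_j$ is diagonal and constant within each epoch, with diagonal entries in $[\lambda_j,\kappa\lambda_j]$, where $\lambda_j>0$ and $\kappa\ge1$.

For $p=1$, laws (2)–(4) are exactly those of [1]. For $p>1$, each hidden neuron feeds one pseudo output, while the hidden and collaborative layers remain fully connected. Assumption A2 covers the sigmoid and $\tanh$.

Norms are Euclidean or Frobenius unless stated otherwise. A constant is *structural* if it depends only on $N,n,p,\kappa,\sigma$, the widths and $\max_s\|x^s\|$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the particular run.

Define

$$\psi(q)=\log(1+\mathrm e^{-2q}),\qquad u(q)=-\psi'(q)=1-\tanh q .$$

For $y=\pm1$ we have $y-\tanh z=y\,u(yz)$. These functions have the following properties.

**i.** We have $0<u\le2\psi$ and $0<\psi''\le2u$. Hence shifting $q$ by $\delta$ changes $\psi$ and $u$ by factors of at most $\mathrm e^{2|\delta|}$. For $q\ge0$, $\psi(q)\le\mathrm e^{-2q}\le u(q)$. Also, $\psi(q)\le1/2$ implies $q\ge1/5$.

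**ii.** If $\psi(q)\le\mathrm e^{-m}$ with $m\ge1$, then $q\,u(q)\ge m\psi(q)/2$. Indeed, $u=2(1-\mathrm e^{-\psi})\ge(2-\psi)\psi\ge1.63\,\psi$, and $2q=-\log(\mathrm e^\psi-1)\ge-\log\psi-\psi\ge0.63\,m$.

Let $x_j^s(k)$ be the input of layer $j$ for sample $s$ under the weights at step $k$. The objective function of output $c$ of sub-system $j$ is

$$\ell_{j,c}(k)=\sum_{s=1}^N\psi\big(y_c^s\,[A_j(k)x^s_{j+1}(k)]_c\big).$$

In pretraining, law (2) is switched off, so each row of $A_j$ is a single-layer classifier. The next lemma treats both this phase and the collaborative layer. It is a perturbed form of known results for separable data [11], [14].

**Lemma 1.** *Let $\xi^1,\dots,\xi^N$ satisfy $v^T\xi^s\ge\gamma>0$ for a unit vector $v$, and let $\xi(k)=\xi^{s(k)}+O(k^{-1/2})$. Suppose that in epoch $t$*

$$w(k+1)=w(k)+\eta_t\,u\big(w(k)^T\xi(k)\big)\,\xi(k),$$

*where the $\eta_t$ lie in a compact subset of $(0,\infty)$. Then, for any $w(0)$, we have $\|w(k)\|=O(\log k)$. Moreover, $f_t=\sum_s\psi(w(Nt)^T\xi^s)$ and the sum of $u(w(k)^T\xi(k))$ over epoch $t$ are both $\Theta(1/t)$.*

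*Proof.* Let $U_K=\sum_{k<K}u(w(k)^T\xi(k))$. Eventually $v^T\xi(k)\ge\gamma/2$, so $U_K=O(1+\|w(K)\|)$.

For $q\ge\log K$ we have $qu(q)\le2q\mathrm e^{-2q}\le\mathrm e^{-q}\le1/K$. Thus $qu(q)\le u(q)\log K+1/K$ for all $q$. Summing the increments of $\|w\|^2$ gives $\|w(K)\|^2=O(1+U_K\log K)$. Hence $U_K$ and $\|w(K)\|$ are $O(\log K)$.

Within an epoch, $w$ moves by $O(1)$. By property i, $u(w(k)^T\xi(k))$ is therefore within a constant factor of $u(w(Nt)^T\xi^{s(k)})$. It follows that $\liminf f_t=0$, and that $w$ moves by $O(f_t)$ in epoch $t$.

Let $f(w)=\sum_s\psi(w^T\xi^s)$ and suppose $f_t\le1/2$. Then $\gamma f_t\le\|\nabla f(w(Nt))\|=O(f_t)$, and

$$w(N(t+1))-w(Nt)=-\eta_t\nabla f(w(Nt))+O\big(f_t(f_t+t^{-1/3})\big).$$

The Hessian of $f$ is $O(f_t)$ along this displacement. So $f_t-f_{t+1}=\Theta(f_t^2)$ whenever $t$ is large and $f_t$ is small. This situation occurs at some epoch and then persists. From then on, the increments of $1/f_t$ lie between two positive constants, so $f_t=\Theta(1/t)$. Property i gives the last claim. ∎

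Now let $k=0$ be the start of fine-tuning. Define

$$E_j=\max_c\sum_{s=1}^N|y^s_c-\hat y^s_{j,c}(0)|,\qquad \mu_j=\min\{1,\lambda_{j+1},\dots,\lambda_{n-1}\},\qquad \nu=100^n,$$

where $\mu_j$ is defined for $0\le j<n$ and $\mu_{n-1}=1$.

**Theorem.** *Under A1–A3, there is a structural constant $R_0$ with the following property. Suppose that for some $R\ge R_0$ and all $1\le j<n$,*

$$\|W_j(0)\|+\|A_j(0)\|\le R,\qquad|\log\lambda_j|\le R,\qquad E_j\le\tfrac14,\qquad R^\nu\lambda_jE_j\le\mu_j.\tag{5}$$

*Then the following hold for every $W_n(0)$, every $\lambda_n>0$ and every choice of sample orders.*

1. *At every step, every sub-system output has the correct sign on all $N$ samples.*
2. *For $1\le j<n$,*
$$\|e_j(k)\|=O\!\left(\frac{(\log k)^{\nu^2+\nu}}{k}\right),\qquad\|W_j(k)\|+\|A_j(k)\|=O\big((\log k)^{\nu^2}\big).$$
3. *The sum of $\|e_n(k)\|$ over epoch $t$ is $\Theta(1/t)$.*

Condition (5) can be met in two ways. Any network with $E_j\le1/4$ satisfies it for $\lambda_j=R^{-\nu(n-j)}$ and large $R$. Alternatively, arbitrary gains satisfy it after enough successful pretraining, as the Corollary below shows.

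For the proof, split sub-system $j$ into $p$ *blocks*. Block $(j,c)$ has weights $\theta=(a,W)$, formed by the entries of $A_j$ and the rows of $W_j$ of the neurons assigned to output $c$. Drop the indices $j,c$, so that the block has inputs $x^s(k)$ and scalar labels $y^s$. Put

$$q^s=y^sa^T\sigma(Wx^s),\qquad F^s=\lambda\psi(q^s),\qquad F=\sum_sF^s=\lambda\ell .$$

In epoch $t$, laws (2) and (3) read

$$\theta(k+1)=\theta(k)-\eta_t\nabla_\theta F^{s(k)},\qquad\eta_t\in[1,\kappa].$$

The inputs are bounded by a structural constant. The following estimate is proved in the Appendix. In it, $t=\lfloor k/N\rfloor$.

**Lemma 2.** *Let $B$ exceed a sufficiently large structural constant. Let $H\ge1$ be an integer, and let*

$$T\ge T'\ge B^{220},\qquad\lambda T\ge B^{220},\qquad\lambda(T+H)\le\mathrm e^B.\tag{6}$$

*Suppose $\|\theta(0)\|\le B$ and $F(0)\le\min\{\lambda/4,1/T'\}$. Suppose also that the inputs are either constant in $k$, or satisfy both of the following conditions.*

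*(a) For each $k\le NH$, some unit vector $v$ has $y^sv^Tx^s(k)\ge1/B$ for all $s$.*

*(b) $\|x^s(k+1)-x^s(k)\|\le B/(t+T)$ for all $s$ and all $k<NH$.*

*Then*

$$\|\theta(k)\|\le B^{28},\qquad F(k)\le\min\Big\{\frac\lambda2,\frac{B^{56}}{t+T'}\Big\},\qquad\|\theta(k+1)-\theta(k)\|\le\frac{B^{83}}{t+T'}.\tag{7}$$

*The first two bounds hold for $k\le NH$ and the third for $k<NH$.*

**Proof of the Theorem.** Here $C$ denotes structural constants.

*Step 1: a finite stage.* Suppose the first two conditions of (5) hold. Suppose also that numbers $T_0\ge\dots\ge T_{n-1}$ satisfy

$$\frac{R^\nu}{\mu_j}\le T_j\le\mathrm e^{2R}\quad(j\ge0),\qquad\ell_{j,c}(0)\le\min\Big\{\frac14,\frac1{\lambda_jT_j}\Big\}\quad(j\ge1).\tag{8}$$

Let $H=\lceil\mathrm e^{2R}\rceil$. We claim that for $k\le NH$,

$$\|W_j(k)\|+\|A_j(k)\|\le R^\nu,\qquad\ell_{j,c}(k)\le\min\Big\{\frac12,\frac{R^\nu}{\lambda_j(t+T_j)}\Big\}.\tag{9}$$

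We apply Lemma 2 to the blocks of sub-system $j$, by induction on $j$, with

$$B=B_j=R^{2\cdot100^{j-1}},\qquad T=T_{j-1},\qquad T'=T_j.$$

Condition (6) holds because $B_j^{220}\le R^\nu$, $\mu_{j-1}\le\lambda_j$, and $\lambda_j(T+H)\le3\mathrm e^{3R}\le\mathrm e^{R^2}$.

For $j=1$ the inputs are constant. Suppose the lemma applies to sub-system $j$. By (7) and property i, all its values $q^s$ are at least $1/5$. The normalized $c$th row of $A_j(k)$ therefore separates the vectors $x^s_{j+1}(k)$, with labels $y^s_c$, by a margin of at least $1/(5B_j^{28})\ge1/B_{j+1}$. This is (a) for sub-system $j+1$.

Writing $\Delta$ for a one-step increment, we also have

$$\|\Delta x^s_{j+1}\|\le C\big(\|\Delta W_j\|+\|W_j\|\,\|\Delta x_j^s\|\big)\le\frac{CB_j^{83}}{t+T_j}\le\frac{B_{j+1}}{t+T_j}.$$

This is (b). The induction is complete, and (7) gives (9).

*Step 2: joining the stages.* Let $R_1=R$, $R_{i+1}=R_i^\nu$ and $H_i=\lceil\mathrm e^{2R_i}\rceil$. Stage $i$ lasts $H_i$ epochs. Since $E_j\le1/4$, property i gives $\ell_{j,c}(0)\le E_j$. So (8) holds in the first stage with $T_j=R^\nu/\mu_j$.

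At the end of stage $i$, (9) bounds the weights by $R_{i+1}$ and gives $\lambda_j\ell_{j,c}\le R_{i+1}/H_i$. For $R_0$ large, (8) then holds with $R_{i+1}$ in place of $R$ and with every $T_j$ equal to $H_i/R_{i+1}$. Indeed,

$$\ell_{j,c}\le R_i^\nu\mathrm e^{-R_i}\le\frac14,\qquad\frac{R_{i+1}^\nu}{\mu_j}\le R_i^{\nu^2}\mathrm e^{R_i}\le\frac{H_i}{R_{i+1}}\le\mathrm e^{2R_{i+1}}.$$

Thus (9) holds in every stage. In particular $\ell_{j,c}\le1/2$ at all times, which proves part 1.

Epoch $t$ of stage $i+1$ has overall index $\bar t=H_1+\dots+H_i+t$. It satisfies

$$H_i\le\bar t\le2H_i+t\le2R_{i+1}(t+T_j).$$

Hence $R_{i+1}\le(\log\bar t)^\nu$. By (9), the weights are at most $(\log\bar t)^{\nu^2}$, and $\lambda_j\ell_{j,c}\le2(\log\bar t)^{\nu^2+\nu}/\bar t$. Since $|e_{j,c}|\le2\ell_{j,c}$, part 2 follows.

*Step 3: the collaborative layer.* Row $c$ of $W_n$ obeys the recursion of Lemma 1 with $\xi(k)=y_c^{s(k)}\phi_{\rm sub}(k)$. By part 2, $\xi(k)=\xi^{s(k)}+O(k^{-1/2})$, where $\xi^s$ stacks $n-1$ copies of $y_c^sy^s$. The $c$th coordinate of every $\xi^s$ equals $1$, so Lemma 1 applies and gives part 3. ∎

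**Corollary.** *Assume A1–A3, with arbitrary $\lambda_j>0$. Suppose that in each block $(j,c)$, the outputs of the initial hidden neurons, labelled by $y_c^s$, are strictly separable by a hyperplane through the origin. Then all conclusions of the Theorem hold when fine-tuning starts after any sufficiently large number of pretraining epochs.*

*Proof.* By Lemma 1, $t$ pretraining epochs give $\|A_j\|=O(\log t)$ and $E_j=O(1/t)$. So (5) holds for all large $t$, with $R$ a sufficiently large fixed multiple of $\log t$. ∎

This separability is also necessary for the pretraining errors to tend to zero. If they do, the output weights move by $o(1)$ per epoch, so their values at the start of a late epoch separate the data. The Corollary thus assumes only that pretraining succeeds.

## III. Case Studies

### A. Classification

We first give two cases in which the Corollary applies, with $\sigma=\tanh$.

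*Arbitrary labels.* Let the inputs be nonzero and distinct up to sign, and let each block have at least $N$ neurons. The functions $w\mapsto\tanh(w^Tx^s)$ are then linearly independent [15]. Hence $\det[\tanh(w_i^Tx^s)]_{i,s\le N}$ is a nonzero analytic function of $w_1,\dots,w_N$, and the features are linearly independent for almost all weights. Such features are again nonzero and distinct up to sign. By induction, the Corollary holds for almost every initialization, for all labels and at every depth.

*Narrow layers.* Suppose only that the blocks of the first layer are separable. In each later block, give one neuron a separating vector of its inputs as weight. The output of that neuron separates the labels again; a similar construction appears in [16]. Strict separability is an open condition. So the Corollary holds on a nonempty open set of initializations even if every later layer has only $p$ neurons, whatever the value of $N$.

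The next result shows that the exponent of $k$ cannot be improved, and that the hidden weights can move arbitrarily far.

**Proposition 1.** *In the setting of the Theorem, $\sum_k|e_{j,c}(k)|=\infty$ for every block. If also $\sigma'>0$ and the original inputs are strictly separable through the origin for some output, then $W_1(k)$ is unbounded.*

*Proof.* If the sum were finite, (3) would keep row $c$ of $A_j$ bounded. The values $q^s$ would be bounded too, so $|e_{j,c}|=u(q^s)$ would stay away from zero, a contradiction.

Now take a block of sub-system 1 with separable inputs, and suppose $W_1$ is bounded. Let $\ell_t$ be its objective at the start of epoch $t$, and let $\beta_i$ denote positive constants. The slopes $\sigma'$ are bounded away from zero along the run. Testing the hidden gradient against the separator, as in (12) below, gives $\|\nabla_\theta F\|\ge\beta_1\|a\|\ell_t$. Property i gives $\|a\|\ge\beta_2\log(1/\ell_t)$ for large $t$.

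Inequality (15) below, with $D=0$, now yields $\ell_t-\ell_{t+1}\ge\beta_3\ell_t^2\log^2\ell_t$. Since $z\log^2z$ increases on $(0,\mathrm e^{-2})$, for large $t_0$ we obtain

$$\beta_3\sum_{t\ge t_0}\ell_t\le\sum_{t\ge t_0}\frac{\ell_t-\ell_{t+1}}{\ell_t\log^2\ell_t}\le\int_0^{\mathrm e^{-2}}\frac{dz}{z\log^2z}<\infty.$$

The errors in epoch $t$ are $O(\ell_t)$, so this contradicts the first claim. ∎

### B. Regression

Now let $\phi$ be the identity and let all entries of $M_j$ be $1$, as in the kinematics task of [1]. The fine-tuning argument of [1] relies on the gain condition, small errors and nearby ideal weights. The following example has all three, yet its errors do not tend to zero.

**Example.** Take $n=3$, $p=1$ and $\sigma=\tanh$. Use four orthonormal inputs in a fixed order, with $y^s=s$. Put $z_s=\operatorname{artanh}(s/5)$. For small $\delta\ne0$, choose $W_1$ so that

$$x_2^s=\tfrac15\,(s,\ z_s+\delta\mathbf 1_{s=4})^T,$$

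and let $A_1=(5,0)$. Sub-system 1 fits exactly and never moves.

Give sub-system 2 five neurons. The first has weights $(a,w)=\theta^*:=(5,(0,5))$. The other four have zero input and output weights, which (2) and (3) preserve. The initial errors are $O(\delta)$.

By Section III-A, arbitrarily small input weights for those four neurons give an invertible feature matrix at $\delta=0$, and hence for small $\delta$. Output weights of size $O(\delta)$ then fit the data exactly. So ideal weights exist, are the same in every epoch, and can be arbitrarily close to the initial weights.

At $\delta=0$, the gradient of the $s$th output at $\theta^*$ is

$$J_s=\operatorname{sech}^2z_s\,\big(\tfrac12\sinh2z_s,\ 5\tanh z_s,\ z_s\big)^T.$$

The vectors $J_1,J_2,J_3$ are independent. Otherwise a nontrivial combination $\alpha\sinh2z+\beta\tanh z+\gamma z$ would vanish at $0,z_1,z_2,z_3$. By Rolle's theorem, the nonzero polynomial $4\alpha\chi^2+(\gamma-2\alpha)\chi+\beta$ would have three roots $\chi=\cosh^2z$, which is impossible.

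Hence $\theta^*$ is the only nearby point that fits the first three samples. Also, for any small constant gain $L$, the derivative $\prod_s(I-LJ_sJ_s^T)$ of the epoch map has spectral norm below one. For small $\delta$, the epoch map therefore sends a small closed ball around $\theta^*$ into itself. The weights stay bounded, so the gain condition of [1] holds for small $L$.

If $e_2(k)\to0$, a limit point in this ball would fit all four samples. It would have to be $\theta^*$, which misses the fourth. Thus $e_2(k)\not\to0$.

A rank condition restores convergence, by a standard linearization argument.

**Proposition 2.** *Let $\sigma$ be $C^2$, and let the targets be not all zero. Suppose all sub-systems fit the data at weights $\vartheta^*$. Suppose that at $\vartheta^*$, the Jacobian $G_j$ of the $Np$ outputs of sub-system $j$ with respect to $(W_j,A_j)$ has rank $Np$. Define there*

$$d_j=\max_s\big(\|x^s_{j+1}\|^2+\|x_j^s\|^2\|A_jS_j^s\|^2\big)\quad(j<n),\qquad d_n=(n-1)\max_s\|y^s\|^2.$$

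*Let the diagonal gains, which may now change at every step, have entries in $[\varepsilon,(2-\varepsilon)/d_j]$ for some $\varepsilon>0$. Then all errors decay exponentially, for all initial sub-system weights near $\vartheta^*$ and any $W_n(0)$.*

*Proof.* Let a matrix $G$ have row blocks $G^s$ of squared spectral norm at most $d$, and let $L$ be diagonal with entries in $[\varepsilon,(2-\varepsilon)/d]$. The step

$$v\leftarrow v-(G^s)^TLG^sv$$

lowers $\|v\|^2$ by at least $\varepsilon^2\|G^sv\|^2$ and moves $v$ by $O(\|G^sv\|)$. The decrease over an epoch is therefore at least a fixed multiple of the initial $\|Gv\|^2$. So each epoch contracts the row space of $G$ by a uniform factor.

Let $r_j$ collect the errors of sub-system $j$ on all samples, and write $r_j=G_jv_j$ with $v_j$ in the row space of $G_j$. Within distance $\delta$ of $\vartheta^*$, an epoch acts on $v=(v_j)$ by a bounded block lower triangular matrix, up to an error $O(\delta\|v\|)$. Its diagonal blocks are the contractions above.

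For small $\beta>0$, and then small $\delta$, the epoch contracts $\sum_j\beta^j\|v_j\|$. The total displacement of the weights is thus $O(\|r(0)\|)$. They remain in the $\delta$-ball if they start close enough, and $r$ decays exponentially.

Each row $v$ of $W_n-[I\ 0\ \cdots\ 0]$ obeys the same linear recursion, with $(G^s)^T$ the stack of $n-1$ copies of $y^s$. The perturbation is $O(\rho^k(1+\|v\|))$ for some $\rho<1$. Hence $v$ is bounded, and its component in the row space decays exponentially. So does $e_n$. ∎

## IV. Conclusion

For classification, concurrent fine-tuning of the collaborative network converges whenever pretraining does. It needs no ideal weights, over-parameterization or gain reduction, and the final error has order $1/k$ at every depth. For regression, small errors and nearby ideal weights are insufficient, and a rank condition is sufficient.

The analysis has three limitations. The exponent $\nu$ grows exponentially with depth, so condition (5) is very conservative. The gains in the Theorem are fixed within each epoch. Finally, we do not know whether the Theorem holds for several outputs with fully connected pseudo output matrices.

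## Appendix

We prove Lemma 2. Here $C$ denotes structural constants, which are absorbed into powers of $B$ when needed. A subscript $t$ denotes the value at the start of epoch $t$, and $X$ collects the $N$ inputs. Put $\tau=t+T$ and

$$g_t=\|\nabla_\theta F(\theta_t,X_t)\|,\qquad V_t=F_t+\frac{B^{36}}{\tau},\qquad m_t=\log\frac{\lambda}{V_t},\qquad P_t=B+2\sum_{i<t}\eta_ig_i .$$

We show by induction that for $0\le t\le H$,

$$\|\theta_t\|\le P_t\le B^{27},\qquad V_t\le\min\Big\{\frac{\lambda}{\mathrm e},\frac{B^{55}}{t+T'}\Big\},\qquad\|W_t\|\le B^{15}.\tag{10}$$

For constant inputs, the last bound is neither claimed nor needed. In that case regard $F$ as a function of $\theta$ alone, and omit Steps 2 and 6.

For $t=0$, (10) follows from the hypotheses. Assume it holds up to some $t<H$, and write $g=g_t$ and $\eta=\eta_t$.

**Step 1: the output gradient.** We have $m_t\ge1$ and $\psi(q^s)\le\mathrm e^{-m_t}$ for every $s$. By property ii,

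$$-a^T\nabla_aF=\lambda\sum_sq^su(q^s)\ge\frac{m_tF_t}{2}.$$

Hence

$$F_t\le\frac{2P_t\,g}{m_t}\le2B^{27}g.\tag{11}$$

**Step 2: the hidden gradient.** Let $w_i^T$ be row $i$ of $W$. Put $z_{is}=w_i^Tx^s$ and $b_{is}=\lambda u(q^s)|a_i|\sigma'(z_{is})\ge0$. Then

$$\nabla_{w_i}F=-\operatorname{sign}(a_i)\sum_sb_{is}y^sx^s.$$

Taking the inner product with the vector $v$ from (a) gives

$$\|\nabla_{w_i}F\|\ge\frac1B\sum_sb_{is},\qquad\text{so}\qquad\sum_{i,s}b_{is}\le CBg.\tag{12}$$

We deduce that

$$\|\nabla_XF\|\le CB^{16}g,\qquad|\langle W,\nabla_WF\rangle|\le CB^2g.\tag{13}$$

The first bound follows from $\|\nabla_{x^s}F\|\le\sum_ib_{is}\|w_i\|$. For the second, $|\langle W,\nabla_WF\rangle|\le\sum_{i,s}b_{is}|z_{is}|$. The terms with $|z_{is}|\le B$ contribute at most $CB^2g$, by (12). By A2 and (11), the others contribute at most

$$C\mathrm e^{-B/C}\|a\|F_t\le C\mathrm e^{-B/C}B^{54}g\le g.$$

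**Step 3: one epoch.** Consider the ball of radius $B^{-43}$ around $(\theta_t,X_t)$. On it,

$$\|\nabla_\theta q^s\|\le CB^{27},\qquad\|\nabla q^s\|\le CB^{42},\qquad\|\nabla^2q^s\|\le CB^{57},$$

where the last two derivatives are taken in all variables. Each $q^s$ thus varies by at most $C/B$. Property i gives, on the ball,

$$F\le1.1F_t,\qquad\|\nabla_\theta F^s\|\le CB^{27}F_t,\qquad\|\nabla^2F^s\|\le CB^{84}F_t.$$

Let $D$ be the maximum of $\|X(k)-X_t\|$ over $Nt\le k\le N(t+1)$. Then $D\le CB/\tau$, and $D=0$ for constant inputs. A step taken from inside the ball moves $\theta$ by at most

$$CB^{27}F_t\le\frac{B^{83}}{t+T'}.$$

Since $T'\ge B^{220}$, the whole epoch stays in the ball. In particular, (7) holds at every step of epoch $t$.

By (11), $\theta$ moves by at most $CB^{54}g$ during the epoch. Compare each sample gradient with its value at $(\theta_t,X_t)$. This gives

$$\theta_{t+1}-\theta_t=-\eta\nabla_\theta F(\theta_t,X_t)+\zeta,\qquad\|\zeta\|\le CB^{84}F_t\,(B^{54}g+D)\le B^{-20}g.\tag{14}$$

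The last inequality uses $F_t\le B^{55}/T'$ in the first term and (11) in the second. In particular, $\|\theta_{t+1}-\theta_t\|\le2\eta g$, so $\|\theta_{t+1}\|\le P_{t+1}$.

Taylor's theorem, (13) and (14) now give

$$\begin{aligned}F_{t+1}&\le F_t-\eta g^2+B^{-20}g^2+CB^{16}gD+CB^{84}F_t(g^2+D^2)\\&\le F_t-\tfrac12\eta g^2+CB^{32}D^2.\end{aligned}\tag{15}$$

We have $CB^{32}D^2\le B^{36}/(4\tau^2)$ and $1/\tau-1/(\tau+1)\ge1/(2\tau^2)$. Therefore

$$\Delta_t:=V_t-V_{t+1}\ge\frac{\eta g^2}{2}+\frac{B^{36}}{4\tau^2}.\tag{16}$$

**Step 4: the rate.** By (11) and (16),

$$V_t^2\le8B^{54}g^2+\frac{2B^{72}}{\tau^2}\le B^{55}\Delta_t.$$

Thus $1/V_{t+1}-1/V_t\ge\Delta_t/V_t^2\ge B^{-55}$. This proves both bounds on $V_{t+1}$ in (10).

**Step 5: the distance travelled.** By (16), $\eta g^2\le2\Delta_t$ and $gB^{18}/\tau\le2\Delta_t$. Together with (11), these give

$$\eta gV_t\le\frac{2P_t\eta g^2}{m_t}+\frac{\eta gB^{36}}{\tau}\le\Big(\frac{4P_t}{m_t}+2\kappa B^{18}\Big)\Delta_t .$$

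Since $\Delta_t/V_t\le m_{t+1}-m_t$,

$$P_{t+1}-P_t\le\Big(\frac{8P_t}{m_t}+4\kappa B^{18}\Big)(m_{t+1}-m_t).$$

For $Q_t=P_t+\kappa B^{18}m_t$, Bernoulli's inequality then yields

$$Q_{t+1}\le Q_t\Big(1+8\,\frac{m_{t+1}-m_t}{m_t}\Big)\le Q_t\Big(\frac{m_{t+1}}{m_t}\Big)^8.$$

The same holds in all earlier epochs. Moreover $m_0\ge1$, and $m_{t+1}\le\log(\lambda(T+H))\le B$. Hence

$$P_{t+1}\le\frac{Q_0}{m_0^8}\,B^8\le(B+\kappa B^{18})B^8\le B^{27}.$$

**Step 6: the hidden weights.** By (13), (14) and $\|\theta_{t+1}-\theta_t\|\le\min\{1,2\eta g\}$,

$$\|W_{t+1}\|^2-\|W_t\|^2\le2\eta|\langle W_t,\nabla_WF\rangle|+2B^{15}\|\zeta\|+2\eta g\le CB^2\eta g.$$

Summing over the epochs gives

$$\|W_{t+1}\|^2\le B^2+CB^2P_{t+1}\le B^{30}.$$

This completes the induction. Step 3 gives (7) for $k<NH$, and (10) gives its first two bounds at $k=NH$. ∎
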